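# Local and Global Convexity of n-Set Functions on Closed Subfamilies

Claude

*Autonomous unpublished manuscript*

A differentiable, vector-valued $n$-set function on a closed convex subfamily is shown to be convex as soon as it is locally convex at every point, convexity being understood along some Morris sequence. A Tietze–Nakajima theorem is also proved for closed connected subfamilies and arbitrary functions on them; there, Morris sequences must be replaced by slightly more general $w^*$-convergent sequences.

## 1. Introduction

Fix a finite atomless measure space $(X,\Gamma,\mu)$ whose $L_1$ space is separable, and a subfamily $\mathscr S$ of $\Gamma^n$. For $F:\mathscr S\to\mathbb R^m$ and $G:\mathscr S\to\mathbb R^l$, sufficient optimality conditions in the problem

$$\text{minimize } F(\Omega)\quad\text{subject to } \Omega\in\mathscr S \text{ and } G(\Omega)\leqq 0 \tag{P}$$

rest on either local or global convexity.

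In [8], Morris introduced derivatives and convexity for functions of one set, and in [4], Corley extended them to $n$ sets. In [7], Lin treated vector-valued functions, requiring the convexity inequality along *some* Morris sequence. His multiplier condition gives a weak local minimum when $F,G$ are locally convex, that is, when they lie above their tangents near the point. It gives a weak minimum when they are convex. He also observed that a differentiable convex function is locally convex everywhere. We ask whether the converse holds and, more generally, whether convexity of set functions and of subfamilies is a local property. Converses starting from the *global* tangent inequality, under extra regularity, go back to our knowledge to [4, 8]. We know of no treatment of the local question.

In linear spaces, a closed, connected, locally convex set is convex, by Tietze [13], Nakajima [9], and Klee [6]. In [2], Bjorndahl and Karshon proved a version for proper maps. In [3, 11], Bux and Witzel, and Ramos-Cuevas, obtained versions without local compactness in spaces where short geodesics are unique. For convexity along *some* geodesic the principle is delicate: the curvature-dimension condition globalizes under a nonbranching assumption (Sturm [12]), but not in general (Rajala [10]). These results do not cover $\Gamma^n$, which is not locally compact and whose geodesics branch everywhere. Moreover, a nontrivial Morris sequence has no metrically convergent subsequence.

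In this paper, we answer the question for closed subfamilies. Theorem 1 globalizes convexity on neighborhoods, with no regularity assumption on the function. Theorems 4 and 5 globalize Lin's pointwise condition for differentiable functions, with no continuity of the derivative and no uniformity of the neighborhoods. The examples show that locality fails if the inequality is required along *every* Morris sequence. They also show that the Farkas–Minkowski theorem of [7] needs an additional hypothesis, and Corollary 6 supplies one.

## 2. Preliminary

We regard $A=(A_1,\dots,A_n)\in\Gamma^n$ as a subset of the disjoint union of $n$ copies of $X$, modulo null sets. We write $L_1$ for the integrable functions on that union and $\langle g,\chi_A\rangle=\int_A g\,d\mu$. The metric

$$d(A,B)=\sum_{i=1}^n\mu(A_i\,\Delta\, B_i)$$

is complete and is equivalent, up to constants, to the one in [7]. Topological terms refer to $d$. In the proofs we scale $\mu$ so that $d\le1$. Vector inequalities and upper limits are taken componentwise.

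**Definition 2.1.** A *mixing sequence* for $(\Omega,\Lambda,\lambda)$, $0\le\lambda\le1$, is a sequence $\{V_k\}$ in $\Gamma^n$ with $\chi_{V_k}\xrightarrow{w^*}(1-\lambda)\chi_\Omega+\lambda\chi_\Lambda$. It is a *Morris sequence* if also $V_k\supset\Omega\cap\Lambda$ for all $k$.

These are the Morris sequences of [7]: split $V_k$ into $V_k\setminus\Omega$, $V_k\cap(\Omega\setminus\Lambda)$, and $\Omega\cap\Lambda$. Since $d(C,A)=\mu(C)+\langle1-2\chi_C,\chi_A\rangle$, every mixing sequence satisfies

$$d(C,V_k)\to(1-\lambda)d(C,\Omega)+\lambda d(C,\Lambda)\qquad\text{for all } C\in\Gamma^n. \tag{1}$$

**Definition 2.2.** A function $F:\mathscr S\to\mathbb R^m$ is *convex* on $\mathscr S$ if, for all $\Omega,\Lambda\in\mathscr S$ and $\lambda\in[0,1]$, some Morris sequence for $(\Omega,\Lambda,\lambda)$ lies in $\mathscr S$ and satisfies

$$\limsup_{k\to\infty}F(V_k)\leqq(1-\lambda)F(\Omega)+\lambda F(\Lambda). \tag{2}$$

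The subfamily $\mathscr S$ is *convex* if the zero function is convex on it. Allowing mixing sequences in place of Morris sequences defines *$w^*$-convex* functions and subfamilies.

**Definition 2.3.** A function $F:\mathscr S\to\mathbb R^m$ is *differentiable* if for each $A\in\mathscr S$ there is $f_A\in (L_1)^m$ such that

$$R(A,B):=F(B)-F(A)-\langle f_A,\chi_B-\chi_A\rangle=o(d(A,B))$$

as $B\to A$ in $\mathscr S$. We fix any such choice of $f_A$. Then $F$ is *locally convex at* $A$ if $R(A,B)\geqq0$ for all $B\in\mathscr S$ near $A$.

The functions $A\mapsto\langle g,\chi_A\rangle$ are continuous, and hence so are differentiable functions. We need three further observations.

**(I)** For finite $T\subset L_1$, let $U(F,T)$ consist of the components of $F$ and the functions $A\mapsto\pm\langle g,\chi_A\rangle$, $g\in T$. By separability, a mixing sequence in $\mathscr S$ satisfying (2) exists if and only if, for all such $T$ and all $\varepsilon>0$, some $V\in\mathscr S$ satisfies

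$$u(V)\le(1-\lambda)u(\Omega)+\lambda u(\Lambda)+\varepsilon\qquad\text{for all } u\in U(F,T). \tag{3}$$

**(II)** Any two members of a $w^*$-convex subfamily are joined by a path in its closure. Indeed, by (1), for any members $C,D$ there is a member within $\frac23d(C,D)$ of both. Repeated insertion gives a Hölder map on the dyadic rationals of $[0,1]$, which extends by completeness.

**(III)** Given $\Omega,\Lambda\in\mathscr S$, put $\mathscr S'=\{A\in\mathscr S\mid A\supset\Omega\cap\Lambda\}$. A Morris sequence in $\mathscr S$ for two members of $\mathscr S'$ stays in $\mathscr S'$. Thus $\mathscr S'$ is closed and convex if $\mathscr S$ is. Every mixing sequence in $\mathscr S'$ for $(\Omega,\Lambda,\lambda)$ is a Morris sequence.

*Remark.* One may also require Morris sequences to lie in $\Omega\cup\Lambda$. Our results remain true under that convention, on adding $A\subset\Omega\cup\Lambda$ to the definition of $\mathscr S'$.

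## 3. Main Results

**Theorem 1.** *Let $\mathscr S\subset\Gamma^n$ be closed and let $F:\mathscr S\to\mathbb R^m$ be arbitrary.*

(a) *If $\mathscr S$ is connected and each point has a neighborhood in $\mathscr S$ on which $F$ is $w^*$-convex, then $F$ is $w^*$-convex on $\mathscr S$. In particular, $\mathscr S$ is $w^*$-convex.*

(b) *If $\mathscr S$ is convex and each point has a neighborhood in $\mathscr S$ on which $F$ is convex, then $F$ is convex on $\mathscr S$.*

We repeatedly replace alternate points of a chain by approximate midpoints, a device going back to Birkhoff [1]; see also [11, 12]. Here the chains need not converge. We treat the process as a heat flow with variable mesh, and a parabolic Lipschitz estimate shows that it runs for infinite time.

*Proof.* Part (b) follows by applying (a) to $\mathscr S'$, which is connected by (II) and (III). For (a), fix $\Omega,\Lambda,\lambda,T,\varepsilon$ as in (3), and write $U=U(F,T)$.

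Call a pair $P,P'\in\mathscr S$ *good* if some mixing sequence in $\mathscr S$ for $(P,P',\frac12)$ satisfies (2). Let $\delta(A)$ be the supremum of the $\rho\in(0,1]$ such that any two members of $\mathscr S$ at distance less than $\rho$ from $A$ form a good pair. The function $\delta$ is positive and 1-Lipschitz on $\mathscr S$.

We construct sets $A(z)\in\mathscr S$ indexed by nodes $z=(s,t)\in[0,1]\times[0,\infty)$, one finite layer $t=\text{const}$ at a time. They will satisfy $A(0,t)=\Omega$, $A(1,t)=\Lambda$, and

$$d(A(z),A(z'))<L\varrho(z,z')\quad(z\ne z'),\qquad \varrho(z,z')=\big((s-s')^2+|t-t'|\big)^{1/2}. \tag{4}$$

*The first layer.* By (II), the path components of $\mathscr S$ are open, so there is a path $\gamma:[0,1]\to\mathscr S$ from $\Omega$ to $\Lambda$. Let $\eta=\min\delta\circ\gamma>0$. Choose $h_0=2^{-N}\le\frac12$ so small that $d(\gamma(s),\gamma(s+2h_0))<\eta/2$ for all $s\le1-2h_0$, and

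$$h_0|u(\Lambda)-u(\Omega)|<\varepsilon/2\qquad(u\in U).$$

Put $L=\eta/(4h_0)$ and $A(s,0)=\gamma(s)$ for the multiples $s$ of $2h_0$. Then (4) holds, and $\delta\ge4Lh_0$ on this layer.

*A sweep.* A sweep of mesh $h$ builds a layer at time $t+h^2$, on the multiples of $h$, from the latest layer, at time $t$. Certain nodes, no two adjacent, are *active*. An active node at position $s$ has the parents $(s-h,t)$ and $(s+h,t)$. Any other node has the parent $(s,t)$, counted twice, and copies its set.

Suppose that the parent sets $P,P'$ of each active node form a good pair. Fix $\tau>0$ and choose the sets $V$ at the active nodes one after another so that

$$u(V)\le\tfrac12\big(u(P)+u(P')\big)+\tau \tag{5}$$

for every $u\in U$ and for every $u=d(C,\cdot)$ with $C$ already constructed. This is possible by (1). We check that (4) persists for small $\tau$.

Let $z=(s,t+h^2)$ be new and let $z'=(s',t')$ with $t'\le t$. If $z$ is not active, (4) is immediate. If $z$ is active, at least one parent differs from $z'$. Hence the average distance of $P,P'$ from $A(z')$ is strictly less than

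$$\frac L2\sum_{\pm}\big((s\pm h-s')^2+t-t'\big)^{1/2}\le L\big((s-s')^2+h^2+t-t'\big)^{1/2}=L\varrho(z,z').$$

Next take two new nodes at positions $s<s'$. By two applications of (5), the distance of their sets is at most $2\tau$ plus the average of the four distances between their parent sets. Active nodes are not adjacent, so no parent of the first node lies to the right of a parent of the second. The four differences of position are therefore nonnegative and have average $s'-s>0$. Thus the average distance is strictly less than $L(s'-s)$. Only finitely many strict inequalities are involved, so a small $\tau$ preserves (4).

*A round.* A round of mesh $h$ takes as input the sets of the latest layer at the multiples of $2h$. We assume that $\delta\ge4Lh$ on them. It consists of two sweeps. The odd multiples of $h$ are active in the first, and the even multiples other than $0,1$ are active in the second.

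By (4), the two parent sets of an active node are at distance less than $2Lh$. Also, each set produced is within $\sqrt3Lh$ of an input set, and so has $\delta>2Lh$. Hence the parent pairs are good in both sweeps.

If $\delta\ge4Lh$ on the whole output layer, the next round again has mesh $h$. Otherwise it has mesh $h/2$, which is permitted because $\delta>4L(h/2)$. We obtain infinitely many rounds, with meshes $h_0\ge h_1\ge\cdots$.

*The total time is infinite.* Suppose $\sum h_i^2<\infty$. Then the nodes form a $\varrho$-totally bounded set. By (4) and the closedness of $\mathscr S$, all the $A(z)$ lie in a compact subset of $\mathscr S$, on which $\delta\ge\delta_0>0$. A mesh $h$ is then halved only if $4Lh>\delta_0$. So $h_i$ is eventually constant, a contradiction. Therefore $\sum h_i^2=\infty$.

*Conclusion.* For $u\in U$ put

$$e_u(s,t)=u(A(s,t))-(1-s)u(\Omega)-su(\Lambda),\qquad b(s)=1+s(1-s).$$

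Then $e_u=0$ at $s=0,1$, and

$$\tfrac12\big(b(s-h)+b(s+h)\big)=b(s)-h^2<(1-h^2/2)\,b(s).$$

Suppose that $M>0$ and $e_u\le Mb$ at the input nodes of a round, for all $u\in U$. If $\tau$ is small, (5) gives $e_u\le(1-h^2/2)Mb$ at the odd nodes after the first sweep, and then at all nodes after the second. We choose $\tau$ this small in every sweep.

Some $M$ works on the first layer, and $\prod(1-h_i^2/2)=0$. Hence all $e_u$ are less than $\varepsilon/2$ on a sufficiently late layer. A node of that layer with $|s-\lambda|\le h_0$ gives (3). Q.E.D.

Local convexity at $A$ compares $F$ only with its tangent at $A$, and the neighborhoods involved need not have a locally uniform size. So Theorem 1 does not apply to it. We shall instead move toward a target along a chain on which the slope almost increases. The difficulty lies at limit points of the chain, where the incoming and outgoing slopes involve the derivative on different parts of the measure space.

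Until the end of Theorem 4, let $\mathscr S$ be closed and $w^*$-convex, and let $F:\mathscr S\to\mathbb R$ be differentiable. Fix $\Lambda\in\mathscr S$ and $c\in(1,2]$. Put $r(A)=d(A,\Lambda)$ and define a partial order by

$$A\preceq B\iff d(A,B)\le c\,(r(A)-r(B)).$$

Every nonempty closed $K\subset\mathscr S$ has a maximal element. This is Ekeland's principle [5] for $r$ on $K$, which gives $A\in K$ with $r(B)>r(A)-d(A,B)/c$ for all other $B\in K$.

For $A\ne\Lambda$ and $g\in L_1$ define

$$q_g(A)=\langle g,\chi_\Lambda-\chi_A\rangle/r(A),\qquad p(A)=q_{f_A}(A).$$

Thus $p(A)$ is the slope of $F$ toward $\Lambda$. We have $\langle g,\chi_B-\chi_A\rangle=r(A)q_g(A)-r(B)q_g(B)$ and $r\le1$. Hence, with $\ell=r(A)-r(B)$,

$$|\langle g,\chi_B-\chi_A\rangle-\ell\, q_g(C)|\le|q_g(B)-q_g(A)|\qquad\text{for } C=A,B. \tag{6}$$

Along a mixing sequence for $(A,\Lambda,\lambda)$ with $0<\lambda<1$, both $d(A,V_k)$ and $r(A)-r(V_k)$ tend to $\lambda r(A)$, while $q_g(V_k)\to q_g(A)$. Take late terms for $\lambda=1/i$, $i\ge2$. For any finite $T\subset L_1$, to which we adjoin $f_A$, we obtain *small steps* $B_i\succ A$ in $\mathscr S$ with $0<\ell_i=r(A)-r(B_i)\to0$ and

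$$q_g(B_i)=q_g(A)+o(\ell_i)\quad(g\in T),\qquad F(B_i)=F(A)+p(A)\ell_i+o(\ell_i). \tag{7}$$

The next lemma lets us anticipate the derivative at a limit point that is not yet known. The choice of first indices in its proof is the usual device for making point-finite covers of a separable space.

**Lemma 2.** *There are finite sets $T_k(A)\subset L_1$, for $A\in\mathscr S$ and $k\ge1$, with the following property. For every $B\in\mathscr S$, every $\varepsilon>0$, and all sufficiently large $k$, there is $g\in L_1$ such that*

(a) $|\langle g-f_B,\chi_\Lambda-\chi_B\rangle|\le\varepsilon$;

(b) *whenever $A\in\mathscr S$ and $d(A,B)\le2^{-k}$, we have $g\in T_k(A)$ and*

$$|F(B)-F(A)-\langle g,\chi_B-\chi_A\rangle|\le\varepsilon2^{-k}.$$

*Proof.* For positive rationals $\eta,\delta$, let $E(\eta,\delta)$ be the set of $C\in\mathscr S$ such that $|R(C,D)|\le\eta\, d(C,D)$ whenever $D\in\mathscr S$ and $d(C,D)<\delta$. List the nonempty ones as $E_1,E_2,\dots$, and choose a dense sequence $(C_{ji})_{i\ge1}$ in each $E_j$. Let $N_{jk}(A)$ be the least $i$ with $d(A,C_{ji})<2\cdot2^{-k}$, or $0$ if there is none. Put

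$$T_k(A)=\{f_{C_{ji}}\mid j\le k,\ i\le N_{jk}(A)\}.$$

Given $B$ and $\varepsilon$, choose $\eta<\varepsilon/7$ and $\delta<1$ with $B\in E(\eta,\delta)=E_j$. Let $k\ge j$ and $3\cdot2^{-k}<\delta/2$. Let $C$ be the first term of $(C_{ji})_i$ with $d(B,C)<3\cdot2^{-k}$, and put $g=f_C$.

If $d(A,B)\le2^{-k}$, then $N_{jk}(A)\neq0$ by density. The term with that index is at distance less than $3\cdot2^{-k}$ from $B$, so it does not precede $C$. Thus $g\in T_k(A)$.

For $D\in\mathscr S$ with $d(B,D)<\delta/2$,

$$|F(D)-F(B)-\langle g,\chi_D-\chi_B\rangle|=|R(C,D)-R(C,B)|\le\eta\,\big(d(B,D)+6\cdot2^{-k}\big).$$

Taking $D=A$ proves (b). Since also $|R(B,D)|\le\eta\, d(B,D)$, we get

$$|\langle g-f_B,\chi_D-\chi_B\rangle|\le\eta\,\big(2d(B,D)+6\cdot2^{-k}\big).$$

Let $D$ run through a mixing sequence in $\mathscr S$ for $(B,\Lambda,\delta/4)$. In the limit,

$$|\langle g-f_B,\chi_\Lambda-\chi_B\rangle|\le\eta\,(2+24\cdot2^{-k}/\delta),$$

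which gives (a) for large $k$. Q.E.D.

**Lemma 3.** *Let $A\in\mathscr S$, $A\ne\Lambda$, and write $t(B)=r(A)-r(B)$. Suppose that $\kappa'<\kappa$ and that $R(A,B)\ge-\kappa' t(B)^2$ for all $B\succeq A$ in $\mathscr S$ near $A$. Then there is $B\succ A$ in $\mathscr S\setminus\{\Lambda\}$ such that, with $\ell=t(B)$,*

(a) $p(B)\ge p(A)-2\kappa\ell$;

(b) $F(B)-F(A)\ge p(A)\ell-\kappa\ell^2$;

(c) $|q_g(B)-q_g(A)|\le\ell^2$ *whenever $g\in T_k(A)$ and $2^{-k}\ge\ell$.*

*Proof.* Put $\gamma=\kappa-\kappa'$ and $\Phi(B)=R(A,B)+\kappa t(B)^2$. Choose $\rho\in(0,r(A))$ such that $\Phi(B)\ge\gamma t(B)^2$ when $B\succeq A$ and $t(B)\le\rho$. By continuity, choose $\sigma\in(0,\rho/2)$ such that $\Phi(B)\le\gamma\rho^2/2$ when $B\succeq A$ and $t(B)\le2\sigma$. Set

$$\tau=\min(\sigma,\gamma\sigma),\qquad T=\{f_A\}\cup\bigcup_{2^{-k}\ge\sigma}T_k(A).$$

Let $K$ be the set of $B\succeq A$ in $\mathscr S$ satisfying

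$$\sigma\le t(B)\le\rho,\qquad |q_g(B)-q_g(A)|\le\tau t(B)\ \ (g\in T),\qquad \Phi(B)\le\gamma\rho^2/2+\tau t(B).$$

This set is closed. It contains the late terms of a mixing sequence in $\mathscr S$ for $(A,\Lambda,\lambda)$ with $\lambda r(A)=3\sigma/2$. Let $B$ be maximal in $K$, and let $\ell=t(B)$.

Since $\tau\le\sigma\le\ell$, (c) holds. By (6) and $\tau\le\gamma\ell$,

$$F(B)-F(A)+\kappa\ell^2=\Phi(B)+\langle f_A,\chi_B-\chi_A\rangle\ge\gamma\ell^2+p(A)\ell-\tau\ell\ge p(A)\ell,$$

which is (b).

For (a), note that $\gamma\ell^2\le\Phi(B)<\gamma\rho^2$, so $\ell<\rho$. Take small steps $B_i$ from $B$ for the set $T$. For large $i$ they satisfy all the conditions defining $K$ except possibly the last. By maximality the last one fails, so $\Phi(B_i)-\Phi(B)>\tau\ell_i$. By (6) and (7),

$$\Phi(B_i)-\Phi(B)=\big(p(B)-q_{f_A}(B)+2\kappa\ell\big)\ell_i+o(\ell_i).$$

Hence $p(B)+2\kappa\ell\ge q_{f_A}(B)+\tau\ge p(A)-\tau\ell+\tau\ge p(A)$. Q.E.D.

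**Theorem 4.** *Let $\mathscr S$ be closed and $w^*$-convex, let $F:\mathscr S\to\mathbb R$ be differentiable, and let $\kappa_0\ge0$. If*

$$\liminf_{B\to A,\ B\in\mathscr S\setminus\{A\}}\frac{R(A,B)}{d(A,B)^2}\ge-\kappa_0\qquad\text{for every } A\in\mathscr S,$$

*then $R(\Omega,\Lambda)\ge-\kappa_0\,d(\Omega,\Lambda)^2$ for all $\Omega,\Lambda\in\mathscr S$.*

*Proof.* Fix $\Omega\ne\Lambda$, $c\in(1,2]$, and $\kappa>c^2\kappa_0$. Then Lemma 3 applies at every $A\ne\Lambda$.

Define an increasing transfinite sequence as follows. Start with $A_0=\Omega$. As long as $A_\alpha\neq\Lambda$, obtain $A_{\alpha+1}$ from $A_\alpha$ by Lemma 3. At a limit ordinal the preceding terms form a Cauchy net, by the definition of $\preceq$, and we take its limit in $\mathscr S$. The numbers $t_\alpha=r(\Omega)-r(A_\alpha)$ increase strictly, so $A_\theta=\Lambda$ for some countable ordinal $\theta$. Put

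$$\ell_\alpha=t_{\alpha+1}-t_\alpha,\quad P_\alpha=p(A_\alpha)+2\kappa t_\alpha\quad(\alpha<\theta),\qquad W_\alpha=F(A_\alpha)+\kappa t_\alpha^2\quad(\alpha\le\theta).$$

Lemma 3(a) and (b) give $P_{\alpha+1}\ge P_\alpha$ and $W_{\alpha+1}-W_\alpha\ge P_\alpha\ell_\alpha$. Both $W$ and $t$ are continuous at limit ordinals. Hence, if $P$ is nondecreasing below $\beta\le\theta$, transfinite induction gives

$$W_\beta-W_\alpha\ge P_\alpha(t_\beta-t_\alpha)\qquad(\alpha<\beta). \tag{8}$$

We claim that for every limit ordinal $\beta<\theta$,

$$\lim_{\alpha\uparrow\beta}\frac{F(A_\beta)-F(A_\alpha)}{t_\beta-t_\alpha}=p(A_\beta). \tag{9}$$

Let $B=A_\beta$ and $\varepsilon>0$. Put $s=t_\beta-t_\alpha$ and choose $k$ with $2s\le2^{-k}<4s$. For $\alpha$ close enough to $\beta$, Lemma 2 provides a function $g$ for $B,\varepsilon,k$.

If $\alpha\le\xi<\beta$, then $d(A_\xi,B)\le cs\le2^{-k}$, so $g\in T_k(A_\xi)$. Also $\ell_\xi\le2^{-k}$. Lemma 3(c) and the continuity of $q_g$ away from $\Lambda$ give

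$$|q_g(B)-q_g(A_\alpha)|\le\sum_{\alpha\le\xi<\beta}\ell_\xi^2\le s^2.$$

Combining this with (6) and Lemma 2, we obtain

$$\left|\frac{F(B)-F(A_\alpha)}{s}-p(B)\right|\le4\varepsilon+s+\frac{\varepsilon}{r(B)}.$$

This proves (9).

By (9), $(W_\beta-W_\alpha)/(t_\beta-t_\alpha)\to P_\beta$. So if $P$ is nondecreasing below $\beta$, then (8) yields $P_\beta\ge\sup_{\alpha<\beta}P_\alpha$. By induction, $P$ is nondecreasing below $\theta$. Now (8) with $\alpha=0$ and $\beta=\theta$ reads

$$F(\Lambda)+\kappa\, d(\Omega,\Lambda)^2-F(\Omega)\ge\langle f_\Omega,\chi_\Lambda-\chi_\Omega\rangle.$$

Let $\kappa\downarrow c^2\kappa_0$ and then $c\downarrow1$. Q.E.D.

*Remark.* Apply Theorem 4 to $F$ and $-F$. If the remainder is $o(d^2)$ at each point of such a subfamily, then $F$ is a constant plus a signed measure.

We can now prove the converse of Lin's observation.

**Theorem 5.** *Let $\mathscr S\subset\Gamma^n$ be closed and convex, and let $F:\mathscr S\to\mathbb R^m$ be differentiable. The following are equivalent.*

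(a) *$F$ is locally convex at every point of $\mathscr S$.*

(b) *$R(\Omega,\Lambda)\geqq0$ for all $\Omega,\Lambda\in\mathscr S$.*

(c) *$(F,G)$ is convex on $\mathscr S$ for every convex $G:\mathscr S\to\mathbb R^l$ with lower semicontinuous components.*

(d) *$F$ is convex on $\mathscr S$.*

(e) *Each component of $F$ is convex on $\mathscr S$.*

*Proof.* Theorem 4 with $\kappa_0=0$ gives (a)⇒(b). The implications (b)⇒(a) and (c)⇒(d)⇒(e) are immediate. The implication (e)⇒(b) is [7, Lemma 7]: for each component, (1), (2), and differentiability give $\lambda R_j(\Omega,\Lambda)\ge o(\lambda)$ as $\lambda\downarrow0$.

To prove (b)⇒(c), fix $\Omega\ne\Lambda$, $0<\lambda<1$, a finite $T\subset L_1$, and $\varepsilon>0$. We work in the subfamily $\mathscr S'$ of (III), with the order above for $c=2$. For $u\in U=U((F,G),T)$ put

$$Q_u(A)=\frac{u(A)-u(\Lambda)}{r(A)}.$$

Let $K$ be the set of $A\in\mathscr S'$ with

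$$r(A)\ge(1-\lambda)r(\Omega),\qquad Q_u(A)\le Q_u(\Omega)+\varepsilon\,(r(\Omega)-r(A))\quad(u\in U).$$

This set is closed and contains $\Omega$. Let $A$ be maximal in it. Choose small steps $B_i$ from $A$, for $T$ and all components of $f_A$, as late terms of Morris sequences along which $G$ satisfies (2). Then

$$Q_u(B_i)\le Q_u(A)+o(\ell_i)\qquad(u\in U).$$

For the linear functions and the components of $G$, this is ensured by taking the terms late enough. For a component $u$ of $F$, its slope $p(A)$ is at most $-Q_u(A)$ by (b), so (7) gives

$$u(B_i)-u(\Lambda)=r(A)Q_u(A)+p(A)\ell_i+o(\ell_i)\le r(B_i)Q_u(A)+o(\ell_i).$$

If $r(A)>(1-\lambda)r(\Omega)$, it follows that $B_i\in K$ for large $i$, contrary to maximality. Thus $r(A)=(1-\lambda)r(\Omega)$, and the inequalities defining $K$ give (3) for $(F,G)$ with $V=A$. By (I) and (III), $(F,G)$ is convex. Q.E.D.

**Corollary 6.** *Let $\mathscr S$ be closed and convex, and let $F$ be differentiable and locally convex at every point.*

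(a) *Let $G$ be convex with lower semicontinuous components. If the system $F<0$, $G<0$ has no solution in $\mathscr S$, there is a nonzero $(u,v)\geqq0$ with $u\cdot F+v\cdot G\ge0$ on $\mathscr S$.*

(b) *Let $G$ be differentiable, with derivative $g_A$, and locally convex at every point. Let $\Omega$ be feasible for* (P), *and let $w$ be a nonnegative $m\times l$ matrix with $wG(\Omega)=0$. If no $\Lambda\in\mathscr S$ satisfies $\langle f_\Omega+wg_\Omega,\chi_\Lambda-\chi_\Omega\rangle<0$, then $\Omega$ is a global weak minimum of* (P).

*Proof.* (a) By Theorem 5(c), the open set $\{y\mid (F,G)(A)<y\text{ for some }A\in\mathscr S\}$ is convex. It omits the origin and is stable under adding nonnegative vectors. A functional separating it from the origin gives $(u,v)$.

(b) If $\Lambda$ were feasible with $F(\Lambda)<F(\Omega)$, Theorem 5(b) would give

$$\langle f_\Omega+wg_\Omega,\chi_\Lambda-\chi_\Omega\rangle\leqq F(\Lambda)-F(\Omega)+wG(\Lambda)<0.$$

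Q.E.D.

The following examples mark the limits of these results. All use Lebesgue measure.

**Example 1.** *Convexity along every Morris sequence is not a local property.* Let $X=[0,1]$, and let $D_k$ be the set of points whose $k$th binary digit is $1$. Put

$$F(A)=\sum_k\big(\tfrac18-d(A,D_k)\big)_+^2 .$$

The $D_k$ are at mutual distance $\frac12$, so on each open ball of radius $\frac18$ all terms but at most one vanish identically. There $F$ is a convex $C^1$ function of a single integral. Hence $F$ is differentiable and locally convex everywhere, and (2) holds along every mixing sequence for two members of such a ball. However, $\{D_k\}$ is a Morris sequence for $(\emptyset,X,\frac12)$, and $F(D_k)=\frac1{64}$ while $F(\emptyset)=F(X)=0$.

**Example 2.** *Closedness cannot be dropped from Theorems 1(b), 4, and 5.* On $[0,1]$ the subfamily $\{A\mid\mu(A)\ne\frac12\}$ is convex, because the terms of a Morris sequence can be altered on small subsets of $\Omega\,\Delta\,\Lambda$. The function equal to $1$ when $\mu(A)>\frac12$ and to $0$ otherwise is locally constant on it. It violates (2) for $(\emptyset,X,\frac34)$, and $R(X,\emptyset)=-1$ for the derivative $f_A=0$.

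**Example 3.** *A closed connected subfamily in which every point has a convex neighborhood need not be convex.* Thus mixing sequences are needed in Theorem 1(a). Let $X=[0,1]$ and

$$\psi(v)=\sum_{k\ge1}2^{-k}\Big(\int_0^1v(x)\cos k\pi x\,dx\Big)^2,\qquad \mathscr S=\{(A,B)\in\Gamma^2\mid\psi(\chi_A)+\mu(B)\le1\}.$$

The quadratic form $\psi$ is $w^*$-continuous on bounded sets and vanishes exactly on the constants. The subfamily is closed. It is connected, since it contains $\Gamma\times\{\emptyset\}$ and $B$ may always be shrunk.

Take two members $(A,B)$, $(A',B')$ at distance less than $1$, and let $0<\lambda<1$. If $A\ne A'$, then $\chi_A-\chi_{A'}$ is not constant, so

$$\psi\big((1-\lambda)\chi_A+\lambda\chi_{A'}\big)<(1-\lambda)\psi(\chi_A)+\lambda\psi(\chi_{A'}).$$

Every Morris sequence is then eventually in $\mathscr S$. If $A=A'$, keep the first coordinate fixed and use in the second a Morris sequence whose terms have measure exactly $(1-\lambda)\mu(B)+\lambda\mu(B')$. By (1), the intersection of $\mathscr S$ with each open ball of radius $\frac12$ is therefore convex.

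Now $(\emptyset,X)$ and $(X,X)$ belong to $\mathscr S$. Each term of a Morris sequence in $\mathscr S$ for this pair has second coordinate $X$, and hence first coordinate $\emptyset$ or $X$. No such sequence exists for $\lambda=\frac12$.

**Example 4.** *Corollary 6(a) fails if $F$ and $G$ are merely convex and Lipschitz.* Let $X=[0,1]^2$. Let $a_A(x)$ and $b_A(y)$ be the lengths of the vertical and horizontal sections of $A\in\Gamma$, and put

$$F(A)=\tfrac14-\int_0^1(8a_A-7)_+\,dx,\qquad G(A)=\tfrac14-\int_0^1(1-8b_A)_+\,dy .$$

Choose $E_k\subset[0,1]$ with $\chi_{E_k}\xrightarrow{w^*}\lambda$. The sets that agree with $\Lambda$ over $x\in E_k$ and with $\Omega$ elsewhere form a Morris sequence giving equality in (2) for $F$. So $F$ is convex. Exchanging the roles of $x$ and $y$ shows that $G$ is convex.

Suppose $F(A)<0$ and $G(A)<0$. Then $I=\{a_A>\frac78\}$ and $J=\{b_A<\frac18\}$ both have measure greater than $\frac14$. Splitting $I\times J$ into its parts outside and inside $A$ gives $|I||J|\le(|I|+|J|)/8$. Thus $8\le1/|I|+1/|J|<8$, so the system has no solution. Yet for every nonzero $(u,v)\geqq0$,

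$$(uF+vG)(\emptyset)+(uF+vG)(X)=-\tfrac12(u+v)<0 .$$

*Remark.* Example 4 shows that Theorem 2 of [7] must be read with $(F,G)$ jointly convex, which is what its proof uses. Its applications in [7] concern affine functions and are unaffected.
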